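# HOW MUCH INFORMATION MUST A PREDICTIVE GAIN CONTAIN? SHARP CERTIFICATES UNDER A REVERSE-KL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive gain can be turned into an information claim by subtracting the largest error that the baseline could have made. Under a reverse-KL budget, this can discard an arbitrarily large amount of information that the evidence establishes. We study the least conditional information compatible with the budget and the evidence. When the evidence is the distribution of bounded log-score gains, we determine this quantity exactly, as a maximization over three scalars. A tuning-free confidence bound attains it at rate $n^{-1/2}$, with no probability floor and no dependence on the number of classes. When the evidence consists of full probability reports and labels, information is certifiable exactly when a reverse divergence of the reports exceeds the budget $\delta$. A water-filling formula then gives the certifiable amount to within $O(\delta\log(1/\delta))$ for small budgets and one nat for all budgets, for every law of reports and labels. All the lower bounds follow from one inequality.

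## 1 INTRODUCTION

One rare class can void an information certificate. Suppose that a calibrated baseline is uniform on 1,000 classes, apart from one further class of probability $m$. An added input reveals the label, and the baseline has reverse-KL error at most $.02$. The audit of Anonymous (2027) subtracts the largest forward-KL error that this budget allows. That allowance diverges as $m\to0$, so the audit eventually certifies nothing. Yet, as we show, every explanation of the evidence contains more than 6.7 of the 6.9 possible nats.

The conversion from reverse to forward KL in that audit is exact. The loss arises because the baseline's error is bounded before the evidence is consulted. An error on a class that almost never occurs cannot explain gains on the others.

We ask: *among all problems that satisfy the budget and produce the observed evidence, how small can the conditional information be?* This number is the strongest claim that any audit can make.

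The answer has three parts. **A direct certificate:** one inequality bounds information without bounding the baseline's forward error. **Exactness for gains:** the inequality cannot be improved for any bounded distribution of log-score gains. **Near-exactness for reports:** given full reports and labels, it detects information whenever detection is possible, and it recovers the certifiable amount up to a gap that depends only on the budget.

## 2 THE CERTIFIABLE INFORMATION IS AN INFIMUM

A *problem* consists of an outcome $Y$ with $K<\infty$ values, an existing input $H$, an added input $G$, and strictly positive predictors $q_0(\cdot\mid H)$ and $q_1(\cdot\mid H,G)$. The true conditional laws are $p_0(\cdot\mid H)$ and $p_1(\cdot\mid H,G)$. Write

$$I=I(Y;G\mid H),\qquad D=\log\frac{q_1(Y\mid H,G)}{q_0(Y\mid H)}.$$

We assume the average budget

$$\mathbb E\,\mathrm{KL}(q_0\|p_0)\le\delta, \tag{1}$$

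and put $\rho=1-e^{-\delta}\le\delta$. Logarithms are natural, $\mathrm{Ent}$ is entropy, $h$ is binary entropy, and $|\cdot|$ denotes the total mass of a measure or nonnegative vector.

Let $I_{\rm gain}(\mu,\delta)$ be the infimum of $I$ over all problems, with any $K$, that satisfy (1) and have $e^D\sim\mu$. Let $R=(q_0,q_1)$ be the pair of reported vectors. For a given law of $(R,Y)$, let $I_{\rm rep}(\delta)$ be the infimum of $I$ over problems that satisfy (1) and produce that law.

These are identification bounds in the sense of Manski (2003). Problems with the same evidence are indistinguishable at every sample size. A valid lower confidence bound therefore exceeds the corresponding infimum with probability at most its error level.

Anonymous (2027) proves that the largest forward error under a per-input budget $\delta$ is a function $F_\delta(m)$ of the least baseline probability $m$. The resulting certificate is $I\ge\mathbb E[D-F_\delta(m)]$. Mixing $q_0$ with weight $\rho$ on its rarest class respects the budget, so binary data processing gives

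$$F_\delta(m)\ge\rho\log(1/m)-\log2. \tag{2}$$

The bounds below have no such dependence on $m$.

## 3 A CERTIFICATE NEED NOT BOUND THE BASELINE ERROR

For $t\ge1$ and $x\ge0$, define the loss

$$\ell_t(x)=\max\{\,t-\log x,\ \ t\,e^{(1-x)/t}\,\}.$$

We call the two terms its first and second branches, and use the convention $0\cdot\infty=0$.

**Lemma 1** (Shape of the loss). *The loss equals its first branch for $x\le e^{t-1}$. For $t=1$, the second branch is strictly larger exactly when $x>1$. The loss is nonincreasing and 1-Lipschitz in $\log x$.*

*Proof.* Let $k$ be the first branch minus the second. Then $k(1)=0$, and $k'(x)=e^{(1-x)/t}-1/x$ has the sign of $\log x-(x-1)/t$. This concave function is negative on $(0,1)$. On $(1,\infty)$ it is first positive and then negative, with no positive part if $t=1$. Hence $\{k\ge0\}$ is an interval $(0,x_t]$, with $x_1=1$. Beyond $x_t$ we have $k'\le0$, that is, $xe^{(1-x)/t}\le1$, which gives the Lipschitz bound. Finally, with $t=1+B$, the inequality $k(e^B)\ge0$ says that $e^B-1\ge(1+B)\log(1+B)$. This follows by comparing derivatives in $B$. □

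Let $Y'$ be drawn from $q_0(\cdot\mid H)$, independently of $(Y,G)$ given $H$.

**Theorem 1** (Direct information certificate). *Assume (1). Choose any scale $t(y,H)\ge1$ and any critic $x(y,H,G)\ge0$. Write $t,x$ for their values at $Y$, and $t',x'$ for their values at $Y'$. Whenever the expectations are finite,*

$$I\ \ge\ \exp\Big\{-\delta+\mathbb E\Big[\log t'-\frac{x'-1}{t'}\Big]\Big\}-\mathbb E\,\ell_t(x). \tag{3}$$

*Proof.* Let $f(w)=w\log w-w+1$ and $\phi(w)=w-1-\log w$ be the generators of forward and reverse KL. Put $\psi=\min\{f,t\phi\}$. We need two facts about $\psi$.

First, $f-\psi=(f-t\phi)_+$ is convex. Indeed, $f-t\phi$ has second derivative $(w-t)/w^2$, and it vanishes at $1$ together with its derivative. It is therefore nonpositive on $(0,t]$ and convex on $[t,\infty)$. Its positive part is zero on the first interval and convex and nondecreasing on the second.

Second,

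$$\psi(w)\ge w\,(t-\ell_t(x))-(x-1). \tag{4}$$

For $f$, this follows from $f(w)\ge w\log x-(x-1)$. For $t\phi$, it follows from

$$t\phi(w)-w\big(t-te^{(1-x)/t}\big)+(x-1)=t\phi\big(we^{(1-x)/t}\big)\ge0.$$

Now fix $\lambda>0$. For each class put $c=\lambda q_0/t$, $W=p_1/c$ and $Z=p_0/c$. Then $\mathbb E[W\mid H]=Z$ and $I=\mathbb E\sum_y c\,[f(W)-f(Z)]$. Jensen's inequality for $f-\psi$, followed by (4) and $\psi\le t\phi$, gives

$$\mathbb E[f(W)\mid H]-f(Z)\ \ge\ \mathbb E[\psi(W)\mid H]-\psi(Z)\ \ge\ t(1+\log Z)-\mathbb E[W\ell_t(x)+x-1\mid H].$$

Multiply by $c$, sum over classes and average. Since $\log Z=\log t-\log\lambda-\log(q_0/p_0)$, we obtain

$$I\ge\lambda\Big(1-\log\lambda-\delta+\mathbb E\Big[\log t'-\frac{x'-1}{t'}\Big]\Big)-\mathbb E\,\ell_t(x).$$

Maximizing over $\lambda$ proves (3). □

**Corollary 1** (Clipped gain). *For every $B\ge0$,*

$$I\ge\mathbb E\min\{D,B\}-(1+B)(1-e^{-\delta}).$$

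*Proof.* Take $t=1+B$ and $x=\min\{q_1/q_0,e^B\}$. Then $\mathbb Ex'\le1$, and the first branch applies by Lemma 1. □

With $B=2$ and $\delta=.02$, the allowance is below $.06$ nats for every baseline. For comparison, $F_{.02}(10^{-8})\approx.27$, and (2) shows that this allowance has no upper limit.

## 4 THE EXACT VALUE OF A GAIN DISTRIBUTION

Throughout this section, $\delta>0$ and $\mu$ has compact support in $(0,\infty)$.

**Theorem 2** (Sharp gain certificate). *We have $I_{\rm gain}(\mu,\delta)=L(\mu,\delta)$, where*

$$L(\mu,\delta)=\sup_{\substack{t\ge1,\ a,b\ge0\\a+b>0}}\Big\{t\,e^{-\delta+(1-a-b)/t}-\int\ell_t(ax+b)\,d\mu(x)\Big\}. \tag{5}$$

*This value is positive if and only if $\mathbb E\exp\{a(1-e^D)\}<e^{-\delta}$ for some $a>0$.*

The problems that approach the infimum have constant $H$. The answer is therefore unchanged if the budget is imposed at every input.

### 4.1 Building a problem with prescribed gains

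We split the gains into two parts. The first arises in a pool of classes among which $G$ carries information. The second arises entirely from baseline error.

**Lemma 2** (Realization). *Let $\mu=\mu_1+\mu_2$ with $\mu_1\ne0$. Let $\nu_i$ have a density with respect to $\mu_i$ that is bounded away from zero and infinity. Put $N=1-|\nu_2|$ and $z=|\mu_1|/N$. Suppose that*

$$|\nu_1|\le N,\qquad\int x\,d(\nu_1+\nu_2)\le1,\qquad -N\log z+\int\log\frac{d\nu_2}{d\mu_2}\,d\nu_2\le\delta.$$

*Then $I_{\rm gain}(\mu,\delta)\le\int\log\frac{d\mu_1}{z\,d\nu_1}\,d\mu_1$.*

*Proof.* Fix $\eta\in(0,1)$ with $\eta x<1$ on the support of $\mu$. Partition the support into finitely many cells $C_j$, on each of which $x$ varies by a factor of at most $1+\eta$. Let $H$ be constant, and use three kinds of classes:

- $M$ pooled classes, each with baseline probability $(1-\eta)N/M$;
- a class $y_j$ with baseline probability $(1-\eta)\nu_2(C_j)$, whenever this is positive;
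- a spare class with baseline probability $\eta$.

The input $G$ contains a uniformly random assignment of types to the pooled classes. Exactly $M_j=\lfloor M\nu_1(C_j)/N\rfloor$ of them receive type $j$, and the rest receive none. Take $M$ large enough that $M_j\ge1$ whenever $\mu_1(C_j)>0$. The input $G$ also contains an independent coin and the random ratios described next.

With probability $\eta$, the coin makes the spare class certain, and its ratio $q_1/q_0$ is drawn from $\mu$. Otherwise, each pooled class of type $j$ has true probability $\mu_1(C_j)/M_j$ and a ratio drawn from $\mu_1(\cdot\mid C_j)$. In that case $y_j$ has true probability $\mu_2(C_j)$ and a ratio drawn from $\mu_2(\cdot\mid C_j)$, and these ratios use at most $(1-\eta)(1+\eta)<1$ of the candidate's mass. In both cases, spread the unused mass over the classes of true probability zero. Then $q_1$ is strictly positive and $e^D\sim\mu$ exactly.

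By symmetry, $p_0=zq_0$ on the pool. Thus

$$\mathrm{KL}(q_0\|p_0)=(1-\eta)\Big[-N\log z+\sum_j\nu_2(C_j)\log\frac{\nu_2(C_j)}{\mu_2(C_j)}\Big]\le\delta$$

by the log-sum inequality. Moreover,

$$I=h(\eta)+(1-\eta)\sum_j\mu_1(C_j)\log\frac{M\mu_1(C_j)}{M_j|\mu_1|}.$$

Let $M\to\infty$, apply the log-sum inequality again, and let $\eta\to0$. □

### 4.2 The best certificate determines the worst problem

*Proof of Theorem 2.* Theorem 1, with constant $t$ and critic $aq_1/q_0+b$, gives $I_{\rm gain}\ge L$. Taking $t=1$, $a=0$ and $b\to\infty$ gives $L\ge0$. Lemma 2 with $\mu_1=\mu$ and $\nu_1=\mu/\max\{1,\int x\,d\mu\}$ gives

$$I_{\rm gain}\le\log\max\Big\{1,\int x\,d\mu\Big\}. \tag{6}$$

In particular, $L$ is finite. Suppose first that $L>0$, and let $\Phi$ be the objective in (5).

*The supremum is attained.* Let $\bar x\ge1$ bound the support of $\mu$. On the set $\{\Phi\ge L/2\}$, the first branch and the positivity of $\ell_t$ give, respectively,

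$$L/2\le t\,(e^{-\delta+1/t}-1)+\log\{(a+b)\bar x\},\qquad a+b\le1+t\log(2t/L).$$

Since $\delta>0$, these inequalities bound $t$. They then bound $a+b$ above and away from zero. The set is therefore compact.

*Ties between the branches can be split.* Use the coordinates $\kappa=1/t+\log t\in[1,\infty)$, $\bar a=a/t$ and $\bar b=b/t$. With $u(x)=\bar ax+\bar b$ and $\lambda=e^{\kappa-\delta-\bar a-\bar b}$,

$$\Phi=\lambda-\int\max\{g(\kappa)-\log u,\ e^{\kappa-u}\}\,d\mu.$$

Here $g(\kappa)=t-\log t$ is continuously differentiable on $[1,\infty)$, with $g'(\kappa)=t$.

Fix a maximizer. Consider the measurable functions $\omega$ with values in $[0,1]$ that equal one where the first branch is strictly larger and zero where it is strictly smaller. Each defines measures $\mu_1=\omega\mu$ and $\mu_2=(1-\omega)\mu$, and a differentiable objective

$$\Phi_\omega=\lambda-\int(g(\kappa)-\log u)\,d\mu_1-\int e^{\kappa-u}\,d\mu_2.$$

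By dominated convergence, the derivative of $\Phi$ at the maximizer in a feasible direction $v$ is $\min_\omega\langle\nabla\Phi_\omega,v\rangle$. This derivative is nonpositive. The gradients form a compact convex set, being a continuous affine image of a weak-* compact convex set. The minimax theorem, applied to feasible directions of norm at most one, gives a single $\omega$ with $\langle\nabla\Phi_\omega,v\rangle\le0$ for all feasible $v$.

*Stationarity verifies Lemma 2.* For this $\omega$, define

$$d\nu_1=\frac{d\mu_1}{\lambda u},\qquad d\nu_2=\frac{e^{\kappa-u}}{\lambda}\,d\mu_2,\qquad\nu=\nu_1+\nu_2,\qquad N=1-|\nu_2|.$$

The partial derivatives of $\Phi_\omega$ in $\bar a,\bar b,\kappa$ are

$$\lambda\Big(\int x\,d\nu-1\Big),\qquad\lambda(|\nu|-1),\qquad\lambda N-t|\mu_1|.$$

Each is nonpositive, and each vanishes unless its variable is at the boundary. The first two give $\int x\,d\nu\le1$, $|\nu_1|\le N$ and $\int u\,d\nu=\bar a+\bar b$.

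The third gives $\lambda N=t|\mu_1|$ when $t>1$. When $t=1$, Lemma 1 shows that $u\le1$ holds $\mu_1$-almost everywhere. Then $|\mu_1|=\lambda\int u\,d\nu_1\le\lambda N$, so equality holds in this case too. Consequently,

$$L=\lambda-t|\mu_1|+\int\log(tu)\,d\mu_1-\lambda|\nu_2|=\int\log(tu)\,d\mu_1.$$

Thus $\mu_1\neq0$, $z=\lambda/t$, and $d\mu_1/(z\,d\nu_1)=tu$. Since $\int u\,d\nu_1=N/t$, the budget used is

$$-N\log\frac\lambda t+\int(\kappa-u-\log\lambda)\,d\nu_2=\kappa-\log\lambda-\bar a-\bar b=\delta.$$

Lemma 2 now gives $I_{\rm gain}\le L$.

*The case $L=0$.* If $\int x\,d\mu\le1$, use (6). Otherwise $\int\log(ax+1-a)\,d\mu>0$ for some $a\in(0,1)$. Taking $b=1-a$ and a fixed large $t$ shows that $L$ is positive for small budgets. As a function of $e^{-\delta}\in(0,1)$, $L$ is finite and convex, hence continuous. Let $\delta_0\le\delta$ be the smallest budget at which it vanishes. Then

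$$I_{\rm gain}(\mu,\delta)\le I_{\rm gain}(\mu,\delta')=L(\mu,\delta')\to0\qquad\text{as }\delta'\uparrow\delta_0.$$

*Positivity.* The second branch gives $\Phi\le e^{\kappa-\bar b}\big(e^{-\delta-\bar a}-\int e^{-\bar ax}d\mu\big)$. Equality holds when $t=1$ and $b\ge1$, which proves the stated criterion. □

### 4.3 A finite sample attains the bound

Suppose that $|D|\le B$ and that we observe $n$ iid gains, with empirical distribution function $F_n$. Put $r=\sqrt{\log(2/\alpha)/(2n)}$. Let $\widehat\mu$ be the law of $e^{\widehat D}$, where $\widehat D\in[-B,B]$ has distribution function $\widehat F=\min\{F_n+r,1\}$ on that interval.

**Corollary 2** (Optimal audit). *With probability at least $1-\alpha$, simultaneously for all $\delta>0$,*

$$I_{\rm gain}(\mu,\delta)-4Br\ \le\ L(\widehat\mu,\delta)\ \le\ I_{\rm gain}(\mu,\delta).$$

*Proof.* Let $F$ be the distribution function of $D$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\sup|F_n-F|\le r$ with probability at least $1-\alpha$. On that event, $F\le\widehat F\le F+2r$. By Lemma 1, every function $d\mapsto-\ell_t(ae^d+b)$ is nondecreasing and 1-Lipschitz. Integration by parts shows that replacing $F$ by $\widehat F$ lowers its mean by an amount in $[0,4Br]$. Take suprema in (5). □

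The three parameters may therefore be optimized on the audit sample itself, without a calibration split.

## 5 WHAT FULL REPORTS CAN CERTIFY

Now fix the law of $(R,Y)$, which also fixes $K$. Write $Q=q_0(\cdot\mid H)$, $\pi_y=\Pr(Y=y\mid R)$ and $\bar\pi_y=\Pr(Y=y\mid Q)$. Define

$$\delta_{\min}=\mathbb E\,\mathrm{KL}(Q\|\bar\pi),\qquad\Lambda=\mathbb E\,\mathrm{KL}(Q\|\pi).$$

By convexity, the evidence contradicts every budget below $\delta_{\min}$. We assume $\delta_{\min}\le\delta<\infty$.

### 5.1 An exact threshold for detection

**Theorem 3** (Detection threshold). *$I_{\rm rep}(\delta)>0$ if and only if $\Lambda>\delta$. In that case some certificate (3) is positive.*

*Proof.* If $\Lambda\le\delta$, take $H=R$ and $G$ constant. This problem satisfies (1) and has $I=0$.

Conversely, $\Lambda$ is the KL divergence of the law of $(R,Y')$ from that of $(R,Y)$. By the Donsker–Varadhan formula, it is the supremum of $\mathbb Ev(R,Y')-\log\mathbb Ee^{v(R,Y)}$ over bounded functions $v$. Choose $v$ for which this exceeds $\delta$, and shift it so that $v\le0$. Theorem 1 with $t=1$ and $x=1-v$ gives

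$$I\ge e^{-\delta+\mathbb Ev(R,Y')}-\mathbb Ee^{v(R,Y)}>0.$$

This lower bound depends only on $\delta$ and the law of $(R,Y)$. □

### 5.2 The amount is given by water-filling

Fix a level $\lambda>0$. For each value of $Q$ and each class, cap $\pi_y$ at the number $c_y$ determined by

$$U_y=\min\{\pi_y,c_y\},\qquad m_y=\mathbb E[U_y\mid Q],\qquad m_y\log\frac{c_y}{m_y}=\lambda Q_y. \tag{7}$$

Set

$$\delta_\lambda=\mathbb E\sum_yQ_y\log\frac{Q_y}{m_y},\qquad J_\lambda=\mathbb E\sum_yU_y\log\frac{U_y}{m_y}.$$

**Theorem 4** (Water-filling certificate). *Equation (7) has a unique solution, and every $\delta\in(\delta_{\min},\Lambda)$ equals $\delta_\lambda$ for some $\lambda$. For $\delta=\delta_\lambda$,*

$$J_\lambda-\rho\ \le\ I_{\rm rep}(\delta)\ \le\ J_\lambda+h(\min\{\rho,\tfrac12\}). \tag{8}$$

*The lower bound follows from a certificate (3). In addition, $I_{\rm rep}(1.4\,\delta)\le J_\lambda+1.4\,\rho$.*

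The gap in (8) is uniform over alphabets, baselines and candidates. The last assertion reduces it to $O(\delta)$ against audits that must tolerate a 40% larger budget.

*Proof. Existence.* Since $\delta_{\min}<\infty$, each $\bar\pi_y$ is almost surely positive. As functions of $c_y$, both $m_y$ and $c_y/m_y$ are continuous and nondecreasing, and their product is $c_y$. Hence $m_y\log(c_y/m_y)$ is strictly increasing wherever it is positive. It is at most $c_y$ and tends to infinity. The solution is therefore unique, continuous and increasing in $\lambda$, with $c_y\ge\lambda Q_y$.

It follows that $m_y\ge\bar\pi_y\min\{1,\lambda Q_y\}$, and so

$$0\le\sum_yQ_y\log(Q_y/m_y)\le\mathrm{KL}(Q\|\bar\pi)+\log K+\log_+(1/\lambda).$$

By dominated convergence, $\delta_\lambda$ is continuous and tends to $\delta_{\min}$ as $\lambda\to\infty$. As $\lambda\downarrow0$, the limiting cap is either zero or satisfies $m_y=c_y$. In both cases the limit of $m_y$ is at most $\pi_y$ almost surely. Monotone convergence gives $\lim_{\lambda\downarrow0}\delta_\lambda\ge\Lambda$.

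*Lower bound.* Put $\theta_y=\log(c_y/m_y)=\lambda Q_y/m_y$. Apply Theorem 1 with $t=1+\theta_y$ and $x=U_y/m_y\le e^{\theta_y}$. By Lemma 1, $\ell_t(x)=1+\log(c_y/U_y)$. The logarithm vanishes whenever $U_y\ne\pi_y$. Therefore

$$\mathbb E\,\ell_t(x)=1+\mathbb E\sum_yU_y\log\frac{c_y}{U_y}=1+\lambda-J_\lambda.$$

Given $Q$, the draw $Y'$ is independent of $R$, so $\mathbb E[(x'-1)/t']=0$. Also $\mathbb E\log\theta_{Y'}=\log\lambda+\delta$. Convexity of $z\mapsto\log(1+e^z)$ gives $\exp(\mathbb E\log t')\ge1+\lambda e^\delta$. Hence

$$I\ge e^{-\delta}+\lambda-(1+\lambda-J_\lambda)=J_\lambda-\rho.$$

*Upper bound.* We let the existing input reveal the label on the mass above the cap, and disguise when it has done so.

Given $(R,Y)$, draw a binary flag $S$ that equals one with probability $U_Y/\pi_Y$. Then $\Pr(Y=y,S=1\mid Q)=m_y$. Put $s=\Pr(S=0\mid Q)=1-|m|$. The log-sum and Jensen inequalities give

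$$\delta\ge-\mathbb E\log(1-s)\ge-\log(1-\mathbb Es),$$

so $\mathbb Es\le\rho$.

If $S=0$, let $V=Y$. If $S=1$, let $V$ be a decoy: a fresh draw from the law of $Y$ given $Q$ and $S=0$. When $s=0$, take $V$ constant. Set $H=(Q,V)$ and $G=R$, and let the predictors read their reports from these inputs. This preserves the law of $(R,Y)$.

Given $Q$, the variable $V$ has the same law under both flags, and it is independent of $(R,Y)$ when $S=1$. Thus $p_0(y\mid H)\ge\Pr(Y=y,S=1\mid H)=m_y$, and (1) holds.

When $S=0$, $H$ determines $Y$. When $S=1$, the law of $Y$ is $m/|m|$ given $H$, and $U/|U|$ given $(H,R)$. Therefore

$$I(Y;R\mid H,S)=J_\lambda-\mathbb E\Big[|U|\log\frac{|U|}{|m|}\Big]\le J_\lambda$$

by Jensen's inequality. The chain rule gives $I\le J_\lambda+\mathrm{Ent}(S\mid H)$. Since $\mathrm{Ent}(S\mid H)\le h(\mathbb Es)$, this proves (8).

*The larger budget.* When $s\le1/2$ and $S=1$, use the decoy only with probability $s/(1-s)$, and otherwise leave $V$ blank. This does not change $I(Y;R\mid H,S)$. Given $Q$, a nonblank value has probability $2s$. On such a value the flag is fair and $p_0\ge m/\{2(1-s)\}$. On a blank, $S=1$ and $p_0=m/(1-s)$.

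The conditional budget thus exceeds $\sum_yQ_y\log(Q_y/m_y)$ by at most $\log(1-s)+2s\log2\le.4s$. The conditional entropy of the flag is $2s\log2\le1.4s$. When $s>1/2$, keep the first construction, for which $h(s)\le\log 2\le1.4s$. Average over $Q$ and use $\mathbb Es\le\rho\le\delta$. □

### 5.3 When the added input reveals the label

Let the baseline be the marginal law $q$ of $Y$, with $K\ge2$. The left side of (1) is then the *lautum information* $\mathrm{KL}(P_Y\otimes P_H\|P_{Y,H})$ of Palomar and Verdú (2008). Theorem 4 describes how much entropy an input with bounded lautum information can remove.

**Corollary 3** (Entropy under a lautum budget). *Let $\iota=\log(1/q_Y)$, and let $\lambda$ solve $\mathbb E\log_+(\iota/\lambda)=\delta>0$. Over all $H$ with lautum information at most $\delta$,*

$$-\rho\ \le\ \inf_H\mathrm{Ent}(Y\mid H)-\mathbb E\min\{\iota,\lambda\}\ \le\ h(\min\{\rho,\tfrac12\}).$$

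*Proof.* Take $Q=q$, and let the candidate's report be an injective function of $Y$. Every compatible problem has $I=\mathrm{Ent}(Y\mid H)$, and every $H$ within the budget is compatible with $G=Y$. Here $\pi_y=\mathbf 1\{Y=y\}$, so (7) gives $m_y=q_y\min\{1,\lambda/\log(1/q_y)\}$. Substitute in Theorem 4. □

This has the form of Gaussian reverse water-filling (Cover and Thomas, 2006), with surprisals in the place of variances. In the opening example, the lower bound tends to $e^{-.02}\log1000-\rho\approx6.75$ as the rare class loses its mass.

## 6 RELATED WORK AND LIMITATIONS

The closest work is Anonymous (2027), which supplies the setting and the reverse-KL budget. It shows that reports alone do not identify information, and it computes the worst forward error exactly. It does not determine what the reports and the budget imply together. By (2) and Corollary 3, its certificate can fall short of that amount by an unbounded margin.

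For an exact baseline, variational information bounds are established (Barber and Agakov, 2003; Nguyen et al., 2010). The first branch of (4) is the inequality behind the latter bound. Song and Ermon (2020) clip density ratios to reduce variance, whereas clipping here controls baseline error. Setting $\delta=0$ and $a+b=1$ in (5), and letting $t\to\infty$, gives the dual of the mean-constrained KL problem of Honda and Takemura (2010); see also Shekhar and Agrawal (2026).

Comparisons of forward with reverse KL need further control of the unknown ratio $p_0/q_0$. Sason and Verdú (2016) assume that it is bounded. Sason (2026) gives sharp bounds from chi-squared constraints in both directions. Theorem 1 needs neither assumption. Stefani et al. (2013) minimize mutual information over a total-variation ball, and Hledík et al. (2018) minimize conditional entropy given a confusion matrix. Neither treats a hidden conditioning input constrained by a budget.

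Robust conditional randomization bounds the excess type-I error caused by an estimated feature sampler (Berrett et al., 2020; Reyero-Lobo et al., 2026). Those guarantees need estimation errors that shrink with the sample size. Corollary 2 holds at a fixed, known budget on the outcome model and quantifies the information.

Several proof ideas have precedents. Minimizing conditional information over the conditioning variable recalls intrinsic information (Maurer and Wolf, 1999). The split in Lemma 2 resembles censorship in Bayesian persuasion (Kolotilin et al., 2022), and the decoy is a form of randomized response (Warner, 1965).

The budget remains an assumption, and we offer no method for validating it. Theorem 2 is exact for audits that see only the gains. An audit that also uses $K$ or the least probability can do better, and the least-mass certificate can beat Corollary 1 when all classes are common. For full reports, we determine the zero set of $I_{\rm rep}$ exactly, but its value only up to the gap in Theorem 4. That gap matters when the signal is comparable to the budget. The critics of Section 5 depend on $\pi$. Fitting them on separate data preserves validity, but we prove no rate for that step. We report no experiments.

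## 7 CONCLUSION

A reverse-KL budget supports information claims even when it places no useful limit on the baseline's forward error. For gain distributions, Equation (5) is the strongest such claim, and a finite-sample audit attains it. For full reports, the same inequality gives the exact detection threshold and the certifiable amount up to a gap that depends only on the budget.

## REFERENCES

Anonymous. What does a predictive gain certify? Auditing information claims under approximate inference. Submission to *ICLR*, 2027.

D. Barber and F. Agakov. The IM algorithm: A variational approach to information maximization. *NeurIPS*, 2003.

T. Berrett, Y. Wang, R. F. Barber, and R. Samworth. The conditional permutation test for independence while controlling for confounders. *JRSS B*, 2020.

T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

M. Hledík, T. Sokolowski, and G. Tkačik. A tight upper bound on mutual information. arXiv:1812.01475, 2018.

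J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

A. Kolotilin, T. Mylovanov, and A. Zapechelnyuk. Censorship as optimal persuasion. *Theoretical Economics*, 2022.

C. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

U. Maurer and S. Wolf. Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Transactions on Information Theory*, 1999.

X. Nguyen, M. Wainwright, and M. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 2010.

D. Palomar and S. Verdú. Lautum information. *IEEE Transactions on Information Theory*, 2008.

A. Reyero-Lobo, M. Meziu, S. U. Arias, and P. Grünwald. Sequential conditional independence testing with machine learning models. arXiv:2610.11388, 2026.

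I. Sason. Relative entropy under ordered chi-squared constraints: Sharp bounds and extremizers. arXiv:2611.24607, 2026.

I. Sason and S. Verdú. f-divergence inequalities. *IEEE Transactions on Information Theory*, 2016.

S. Shekhar and S. Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027, 2026.

J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. *ICLR*, 2020.

A. Stefani, J. Huber, C. Jardin, and H. Sticht. A tight lower bound on the mutual information of a binary and an arbitrary finite random variable in dependence of the variational distance. arXiv:1301.5937, 2013.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
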